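# Sharp Limits of Online Policy Gradient with Narrow Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient can be run without restarts by following the gradient of the value function at the state where the agent happens to be. For policies in a Gaussian reproducing kernel Hilbert space (RKHS), Paternain, Bazerque and Ribeiro justify this practice by arguing that such directions increase the initial value when the kernel is narrow and the gradient is not too small. We determine how far this guarantee can be improved. For bandwidth $\sigma$, state dimension $n$ and Lipschitz transition densities, the threshold on the squared gradient norm has order exactly $\sigma^{n+2}/\log(1/\sigma)$, uniformly over all policies. Although the threshold vanishes with $\sigma$, the value that can be lost below it does not. For every small bandwidth we construct a problem, with smoothness constants independent of $\sigma$, in which the online stochastic algorithm turns an almost optimal policy into one that earns almost nothing from any state, and never recovers. The same algorithm with restarts remains almost optimal, even though every transition density is within $\sigma$ of the restart density. In the Lipschitz class, the shortest time in which this loss can occur is of the order of the reciprocal of the threshold.

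## I. Introduction

Policy gradient methods improve a policy by stochastic ascent on its expected discounted reward [2]. They apply to nonparametric policies, in particular to Gaussian policies whose mean lies in an RKHS [3], [4]. The standard unbiased gradient estimates require returning the system to its initial distribution at each iteration. An agent that cannot do so weights the states by the wrong distribution, which is a well known source of bias [5], [6].

The effect of this bias is understood at two extremes. With tabular direct or softmax policies, exact updates improve the value monotonically under any weighting of the states [8]. When very different states are forced to share one parameter, the updates can approach the worst policy [7]. For general parametrizations, Wang et al. [9] bound the residual squared gradient by $O((1-\gamma)^2)$, where $\gamma$ is the discount factor.

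A Gaussian kernel of bandwidth $\sigma$ lies between these extremes. Its RKHS approximates every continuous policy [10], and its updates become local as $\sigma\to0$. Paternain, Bazerque and Ribeiro [1] use this locality to argue that all gradients are ascent directions for the initial value $U$, provided that $\|\nabla U(h)\|^2$ exceeds a quantity of order

$$\sigma^{n+2}\left(1+\|h\|/\sigma\right).\tag{1}$$

This is their condition as printed. The smoothing bound [11] used in their proof gives a threshold larger by a factor $1/\sigma$. It is natural to ask what the true threshold is, and whether a sufficiently narrow kernel inherits the monotonicity of tabular updates, at least approximately.

We answer both questions. Theorem 1 replaces (1) by $\sigma^{n+2}/\log(1/\sigma)$, with no dependence on the policy and no smoothness requirement on the reward. Proposition 1 shows that this order, including the logarithm, is optimal. Theorem 2 gives the resulting guarantee for the stochastic algorithm.

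Our main result, Theorem 3, shows that approximate monotonicity fails as badly as it can. The online algorithm may lose almost the entire range of values, permanently, and in the Lipschitz class it may do so at the largest rate that Theorem 2 allows. Theorem 4 shows that the algorithm can also stall at the threshold for any prescribed polynomial time.

The closest earlier example is that of Nota and Thomas [7], which uses exact updates, one shared parameter, and states with opposite rewards. Here the policy class is universal, the kernel is arbitrarily narrow, and the updates are sampled along one trajectory. Moreover, nearby states can have almost identical rewards and dynamics, and the distribution mismatch tends to zero.

The proofs adapt three classical ideas: commutator estimates, as in Gårding's inequality [12], averaging of fast oscillations [13], and martingale comparison of a stochastic recursion with its mean [14].

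## II. Problem Formulation

Consider a Markov decision process (MDP) with compact state space $\mathcal S\subset\mathbb R^n$, action space $\mathbb R^{n_a}$, transition density $p(s'|s,a)$, reward $r$ and discount factor $\gamma\in(0,1)$. At state $s$ the agent draws $a\sim\mathcal N(h(s),\Sigma)$. Each coordinate of $h$ belongs to the RKHS of

$$\kappa(s,s')=\exp\left(-\tfrac12(s-s')^\top\Sigma_{\mathcal H}^{-1}(s-s')\right).$$

We denote the space of such $h$ by $\mathcal H$ and its norm by $\|\cdot\|$, so that $\sup_s|h(s)|\le\|h\|$. Set $\sigma=\|\Sigma_{\mathcal H}\|^{1/2}$ and $Z=\det(2\pi\Sigma_{\mathcal H})^{1/2}$. The operator $Kf=\int_{\mathcal S}\kappa(s,\cdot)f(s)\,ds$ satisfies

$$\langle Kf,h\rangle=\int f^\top h,\qquad \|Kf\|\le\|f\|_{L^1},\qquad\|Kf\|\le\sqrt Z\,\|f\|_{L^2}.\tag{2}$$

Let $V_h$ and $Q_h$ be the discounted value and action-value functions. For an initial density $\nu$, let $U_\nu(h)=\int\nu V_h$, and let $\rho_\nu$ be the mixture of the state densities at times $t\ge0$ with weights $(1-\gamma)\gamma^t$. The policy gradient theorem [2], [3], in the form used in [1], states that

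$$\nabla U_\nu(h)=\frac{K(\rho_\nu D)}{1-\gamma},\qquad D(s)=\mathbb E\left[Q_h(s,a)\Sigma^{-1}(a-h(s))\right].\tag{3}$$

The objective is $U=U_{\nu_0}$ for a given density $\nu_0$. Fix positive constants $L_p,\beta_\rho,B_\rho$. We call a density $\nu$ *admissible* if it is $L_p$-Lipschitz and $\beta_\rho\le\rho_\nu\le B_\rho$ on $\mathcal S$ for every $h$.

**Assumption 1.** The reward is measurable and $|r|\le B_r$. The density $\nu_0$ and all the densities $p(\cdot|s,a)$ are admissible.

We use initial densities because a deterministic initial state gives $\rho$ an atom of mass $1-\gamma$. Such an atom is incompatible with the bounded Lipschitz densities used in [1].

## III. Online Policy Gradient

Iteration $k$ of the algorithm of [1] draws independent times $T,T'$ with $\mathbb P(T=t)=\mathbb P(T'=t)=(1-\gamma)\gamma^t$. From the current state it follows $h_k$ at times $t=0,\dots,T+T'$, and sets

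$$\hat\nabla_k=\frac{\sum_{t=T}^{T+T'}r(s_t,a_t)}{1-\gamma}\,\kappa(s_T,\cdot)\,\Sigma^{-1}(a_T-h_k(s_T)),\qquad h_{k+1}=h_k+\eta_k\hat\nabla_k+b_k,\tag{4}$$

with $h_0=0$. The term $b_k$ is the error made in pruning the kernel expansion, and we assume only that $\|b_k\|\le\epsilon_k$. The steps $\eta_k$ and budgets $\epsilon_k$ are deterministic. Time and accumulated error are measured by

$$t_k=\sum_{j<k}\eta_j,\qquad\mathcal E_k=\sum_{j<k}(\eta_j^2+\epsilon_j).$$

In the *online* algorithm, the state produced by the last action starts the next iteration. In the *restarted* algorithm, every iteration starts with a fresh draw from $\nu_0$.

Let $\mathcal F_k$ contain everything that precedes the draw of the first state of iteration $k$, including $h_k$. Let $\nu_k$ be the conditional density of that state. It is either $\nu_0$ or a transition density, so it is admissible. We will use the following standard bounds (compare [4]).

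**Lemma 1.** *Define*

$$B_\nabla=\frac{B_r\|\Sigma^{-1}\|^{1/2}}{(1-\gamma)^2},\qquad L_1=\frac{2B_r\|\Sigma^{-1}\|}{(1-\gamma)^2},\qquad B_2^2=\frac{2B_r^2\operatorname{tr}\Sigma^{-1}}{(1-\gamma)^4}.$$

*Then $|D|\le(1-\gamma)B_\nabla$. For every $\nu$, the map $\nabla U_\nu$ is bounded by $B_\nabla$ and is $L_1$-Lipschitz. Moreover, $\mathbb E[\hat\nabla_k|\mathcal F_k]=\nabla U_{\nu_k}(h_k)$ and $\mathbb E[\|\hat\nabla_k\|^2|\mathcal F_k]\le B_2^2$.*

*Proof.* See Appendix A. ∎

## IV. The Exact Threshold for Ascent

### A. A bound that holds for every policy

The norm of $h$ enters (1) through the Lipschitz constant of $D$. We avoid it by using only the regularity of the ratio of two occupancy densities. The next lemma bounds the error made in moving this ratio across a Gaussian convolution.

**Lemma 2.** *Let $P=e^{\Delta/4}$ on $L^2(\mathbb R^n)$, and let $w$ be real, bounded and $\lambda$-Lipschitz. For every $f\in L^2$ and $R>0$,*

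$$\|P(wf)-wPf\|_{L^2}\le\lambda e^{R^2/4}\|Pf\|_{L^2}+\frac{2\lambda}R\|f\|_{L^2}.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let Assumption 1 hold, put $\beta=\beta_\rho/B_\rho$, and suppose that $\ell:=8\sigma L_pB_\rho^2/\beta_\rho^3<1$. Define*

$$\varepsilon_\star=\frac{B_\rho B_\nabla^2}{4}\,\frac{Z\ell^2}{\log(1/\ell)}.$$

*Then, for all admissible $\nu,\nu'$ and every $h\in\mathcal H$,*

$$\langle\nabla U_\nu(h),\nabla U_{\nu'}(h)\rangle\ge\frac\beta2\left(\|\nabla U_\nu(h)\|^2-\varepsilon_\star\right).\tag{5}$$

*Proof.* The densities $\rho_\nu$ and $\rho_{\nu'}$ are mixtures of $L_p$-Lipschitz functions. Hence $w=\rho_{\nu'}/\rho_\nu$ takes values in $[\beta,1/\beta]$ and has Lipschitz constant at most $2B_\rho L_p/\beta_\rho^2$. Extend $w$ to $\mathbb R^n$ with the same bounds, by a Lipschitz extension followed by truncation.

Let $f=\rho_\nu D/(1-\gamma)$, extended by zero. The two gradients are $Kf$ and $K(wf)$, and $\|f\|_{L^2}^2\le B_\rho B_\nabla^2$. If $P$ is convolution with $\mathcal N(0,\Sigma_{\mathcal H}/2)$, then $\langle Kf,Kf'\rangle=Z\langle Pf,Pf'\rangle_{L^2}$ for any $f'$ supported in $\mathcal S$.

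In the coordinates $\Sigma_{\mathcal H}^{-1/2}s$, the operator $P$ is $e^{\Delta/4}$ and $w$ is $\lambda$-Lipschitz with $\lambda=\beta\ell/4$. Apply Lemma 2 to the coordinates of $f$ with $R^2=4\log(1/\ell)$. With all norms in $L^2$, this gives

$$\begin{aligned}\langle Pf,P(wf)\rangle&\ge\beta\|Pf\|^2-\frac\beta4\|Pf\|\left(\|Pf\|+\frac{\ell\,\|f\|}{\sqrt{\log(1/\ell)}}\right)\\&\ge\frac\beta2\|Pf\|^2-\frac\beta8\,\frac{\ell^2\|f\|^2}{\log(1/\ell)}.\end{aligned}$$

Multiplying by $Z$ proves (5). ∎

For $\Sigma_{\mathcal H}=\sigma^2I$ and fixed problem constants, $\varepsilon_\star$ has order $\sigma^{n+2}/\log(1/\sigma)$.

### B. The threshold is attained

All our examples use $\mathcal S=[0,1]^n$, scalar actions, $\Sigma=1$ and $\Sigma_{\mathcal H}=\sigma^2I$. They share the following ingredients.

Fix $\alpha\in(0,1/36]$. Let $\chi$ be the indicator of $[d,1-d]^n$ convolved with a smooth probability density supported in the ball of radius $d/2$. Choose $d\le1/4$ so small that $\mu:=\int\chi^2\ge1-\alpha$. For a large integer $N$, define

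$$\omega=\frac{2\pi N}{1-2d},\qquad\phi(s)=\chi(s)e^{i\omega s^{(1)}},\qquad\nu[z]=1+\delta\operatorname{Re}(\phi z^*),\quad |z|\le2.$$

Here $s^{(1)}$ is the first coordinate, the star denotes complex conjugation, and $0<\delta\le1/(30N)$. The choice of $\omega$ gives $\int\phi=0$. Since $\omega\le4\pi N$, each $\nu[z]$ is, for large $N$, a $1$-Lipschitz density within $1/N$ of $1$.

Our initial and transition densities will all have this form. Thus Assumption 1 will hold with $L_p=B_r=1$, $\beta_\rho=1/2$ and $B_\rho=2$.

Given a constant $q\ge3(n+5)$, we consider bandwidths in the range

$$\frac{\sqrt{q\log N}}N\le\sigma\le\frac1{\log N}.\tag{6}$$

In this range $Z\ge N^{-n}$. Every sufficiently small $\sigma$ satisfies (6) with

$$N=\left\lceil2\sqrt{q\log(1/\sigma)}/\sigma\right\rceil,\qquad\text{and then}\quad Z/N^2\asymp\varepsilon_\star.\tag{7}$$

In the examples, $N$ is always taken large enough. Implied constants may depend on $n,\gamma,\alpha,q$ and on the smoothness order $m$ introduced later, but not on $N$ or $\sigma$.

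Let $g=K1/Z$. Then $g(s)$ is the probability that $\mathcal N(s,\sigma^2I)$ falls in $\mathcal S$, and $\|g\|\le Z^{-1/2}$. On the support of $\chi$ we have $1-g\le2ne^{-d^2/(8\sigma^2)}$, which by (6) is smaller than any power of $1/N$. In particular, (2) gives

$$\|K\chi^2\|\ge\frac{\int\chi^2g}{\|g\|}\ge\frac{\sqrt Z}2.\tag{8}$$

By contrast, the kernel almost annihilates oscillations at frequency $\omega$.

**Lemma 3.** *Assume (6). Let each of $f_1,f_2$ be either the constant $1$ or an element of the unit ball of $\mathcal H$. For $l\in\{1,2,3\}$ and $j\in\{\pm1,\pm2\}$,*

$$\int\chi^le^{ij\omega s^{(1)}}f_1f_2\,ds=O(N^{-q}).$$

*Proof.* We have $\kappa(s,s')=\mathbb Ee^{i\xi^\top(s-s')}$ with $\xi\sim\mathcal N(0,\sigma^{-2}I)$. Hence an element of the unit ball has the form $\mathbb E[c(\xi)e^{i\xi^\top s}]$ with $\mathbb E|c|^2\le1$. It is therefore the Fourier transform of a measure of total variation at most one. By Cauchy–Schwarz, the variation of this measure on $\{|\xi^{(1)}|>\omega/3\}$ is at most $\sqrt2e^{-\sigma^2\omega^2/36}\le\sqrt2N^{-q}$. The constant $1$ has the same two properties.

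Up to $O(N^{-q})$, the integral is thus bounded by the supremum of $|\widehat{\chi^l}|$ over $\{|\xi^{(1)}|\ge\omega/3\}$. This is $O(N^{-q})$ because $\chi^l$ is a fixed smooth function with compact support. ∎

**Proposition 1.** *Fix $n$ and $\gamma$. For every small $\sigma$ there are an MDP satisfying Assumption 1 with the constants above, with reward $-\cos a$, and a policy $h\in\mathcal H$ with the following properties. First, $\|\nabla U(h)\|^2\ge c\,\varepsilon_\star$, where $c>0$ does not depend on $\sigma$. Second, for every transition density $\nu$,*

$$\|\nabla U_\nu(h)+\nabla U(h)\|\le\sigma\|\nabla U(h)\|.$$

*Proof.* Take $N$ from (7) and $\delta=1/(30N)$. Let $\nu_0=\nu[-1-\gamma]$, and let $p(\cdot|s,a)=\nu:=\nu[1-\gamma]$ for all $s,a$. Then $\rho_\nu=\nu[1-\gamma]$ and $\rho_{\nu_0}=\nu[\gamma-1]$.

Actions do not affect transitions, so $D=e^{-1/2}\sin h$. Since $\mathcal H$ is dense in $C(\mathcal S)$ [10], we can choose $h$ with $|\sin h-\operatorname{Re}\phi|\le N^{-q}$ everywhere. Using $2(\operatorname{Re}\phi)^2=\chi^2+\operatorname{Re}(\phi^2)$, we obtain from (2), (3) and Lemma 3 that

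$$\nabla U_\nu(h)=\frac{\delta}{2\sqrt e}K\chi^2+O(N^{-q}),\qquad\nabla U(h)=-\frac{\delta}{2\sqrt e}K\chi^2+O(N^{-q}).$$

Both claims follow from (7) and (8). ∎

Thus, at a constant fraction of the threshold, the online direction can be almost opposite to the gradient. This happens even with a fixed analytic reward.

## V. Convergence Down to the Threshold

Since Theorem 1 holds at every policy, it can be applied along the iterates without controlling their norm.

**Theorem 2.** *Under the hypotheses of Theorem 1, the online iterates satisfy*

$$U(h_k)-U(h_0)\ge\frac\beta2\sum_{j<k}\eta_j\left(\|\nabla U(h_j)\|^2-\varepsilon_\star\right)-R_k,\tag{9}$$

*where $\mathbb E\sup_{j\le k}|R_j|\le C_0(\sqrt{\mathcal E_k}+\mathcal E_k)$ and $C_0$ depends only on $B_\nabla,L_1,B_2$. The restarted iterates satisfy the same statement with $\varepsilon_\star=0$, for every bandwidth.*

*Proof.* By Lemma 1,

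$$U(h_{j+1})\ge U(h_j)+\eta_j\langle\nabla U(h_j),\hat\nabla_j\rangle-\tfrac12L_1\eta_j^2\|\hat\nabla_j\|^2-B_\nabla\epsilon_j.$$

Write $\hat\nabla_j$ as $\nabla U_{\nu_j}(h_j)$ plus a martingale difference, apply (5) to the first part, and sum. By Doob's inequality, the expected maximum of the absolute value of the martingale is at most $2B_\nabla B_2\sqrt{\mathcal E_k}$. The other errors have expected sum at most $(L_1B_2^2/2+B_\nabla)\mathcal E_k$. With restarts $\nu_j=\nu_0$, so (5) is not needed. ∎

Because $U$ is bounded, (9) yields

$$\min_{j<k}\mathbb E\|\nabla U(h_j)\|^2\le\varepsilon_\star+O\!\left(\frac{1+\mathcal E_k}{t_k}\right),\tag{10}$$

$$\mathbb EU(h_k)\ge U(h_0)-\tfrac12\varepsilon_\star t_k-C_0(\sqrt{\mathcal E_k}+\mathcal E_k).\tag{11}$$

If $t_k\to\infty$ and $\mathcal E_\infty<\infty$, it also gives $\liminf_k\|\nabla U(h_k)\|^2\le\varepsilon_\star$ almost surely.

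To control $\|h\|$, the convergence theorem of [1] assumes that $U(h)\to\min U$ as $\|h\|\to\infty$. Removing this assumption matters, because it forces $U$ to be constant. Indeed, $\mathcal H$ is infinite dimensional and embeds compactly in $C(\mathcal S)$, so there are $f_j\in\mathcal H$ with $\|f_j\|\to\infty$ and $\sup|f_j|\to0$. By (2), (3) and Lemma 1, $|U(h+f_j)-U(h)|\le B_\nabla\sup|f_j|$. The assumption then gives $U(h)=\min U$ for every $h$.

## VI. From the Best Policy to the Worst

Inequality (11) permits a slow loss of value, at rate $\varepsilon_\star$. We show that this loss can be sustained until almost nothing is left.

**Theorem 3.** *Fix $n\ge1$, $\gamma\in(0,1)$, $\zeta\in(0,1/4]$ and an integer $m\ge0$. There are constants $C,q$ such that, for every large integer $N$, there is an infinitely differentiable MDP on $[0,1]^n$ with*

$$\nu_0=1,\qquad0\le r\le1,\qquad|p-1|\le1/N,\qquad L_p\le1,$$

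*in which all partial derivatives of $r$ and $p$ of order at most $m$ are bounded by $C$, and which has the following property.*

*Take any bandwidth satisfying (6), any horizon $\bar k\le\infty$, and any steps and budgets with $\mathcal E_{\bar k}\le N^{-2q}$. Then each of the following holds with probability at least $1-1/N$.*

1. *The restarted algorithm has $(1-\gamma)U(h_k)\ge1-\zeta$ for all $0\le k\le\bar k$.*
2. *The online algorithm has $(1-\gamma)V_{h_k}(s)\le\zeta$ for every state $s$ and all $k\le\bar k$ with $t_k\ge t_\star$.*

*Here $t_\star\le CN^2/Z$ if $m=0$, and $t_\star\le CN^{4m+4}/Z$ otherwise.*

For $m=0$ and $N$ as in (7), the theorem gives $t_\star=O(1/\varepsilon_\star)$. By (11), no MDP with the same constants can produce this loss in time $o(1/\varepsilon_\star)$. The shortest time to pass from an almost optimal policy to an almost worst one is therefore

$$\Theta\!\left(\sigma^{-n-2}\log(1/\sigma)\right).$$

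For $m\ge2$, all the smoothness constants used in [1] are bounded independently of $\sigma$. Hence no bandwidth cutoff computed from those constants prevents the loss.

The step condition allows $\bar k=\infty$, for instance with $\eta_k=\frac13N^{-q}(k+1)^{-2/3}$ and $\epsilon_k=\eta_k^2$. The loss then takes polynomially many iterations and is permanent. The condition also allows a constant step $\eta\le N^{-3q}$ with $\epsilon_k=\eta^2$, up to time $N^q/2$.

A variant of the example shows that the order of the threshold in (10) cannot be lowered by allowing a polynomially longer time.

**Theorem 4.** *Fix $n$, $\gamma$ and $q_0>0$. There are $c,C>0$ such that, for every small $\sigma$, some MDP satisfying Assumption 1 with the constants of Section IV-B has the following property. If $\mathcal E_{\bar k}\le\sigma^C$, then with probability at least $1-\sigma$ the online iterates satisfy $\|\nabla U(h_k)\|^2\ge c\,\varepsilon_\star$ for all $k\le\bar k$ with $t_k\le\sigma^{-q_0}$.*

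### A. Construction

Think of the action as an angle. Each action biases the phase $\omega s^{(1)}$ of the next state toward that angle, and the reward favors an action that leads the current phase. Given its current state distribution, the agent therefore gains by advancing its angle. The state distribution then catches up, so the gain never materializes. We use this persistent push to carry the policy down a long slope.

Take $\alpha=\zeta/9$ and $q\ge3(4m+n+5)$. Set

$$(A,\delta)=\begin{cases}(\alpha,\ 1/(30N)),&m=0,\\(N^{-m-1},\ N^{-m-1}),&m\ge1,\end{cases}\qquad f_0=\frac{(1-\gamma)\mu A\delta}2,\qquad X=\frac{1-5\alpha}{f_0}.$$

Note that $X\ge N$. Let $\varphi_\tau$ be the centered normal density of variance $\tau$. Write $\bar F=F*\varphi_1$ for the average of $F$ over the exploration noise, and let $\Lambda=\mathbf 1_{[0,X]}*\varphi_4$. We need three functions of the action.

*The angle.* Define

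$$\psi(a)=e^{-2}\int_0^Xe^{iy}\varphi_3(a-y-4i)\,dy.$$

Since $|\varphi_3(x-4i)|=e^{8/3}\varphi_3(x)$, we have $|\psi|\le e^{2/3}<2$. The identity $\varphi_1*\varphi_3=\varphi_4$ extends to complex arguments, and $e^{-2}\varphi_4(x-4i)=e^{ix}\varphi_4(x)$. Hence

$$\Psi(x):=\bar\psi(x)=e^{ix}\Lambda(x),\qquad\operatorname{Im}(\Psi^*\Psi')=\Lambda^2.\tag{12}$$

*The slope.* The identity $\varphi_4(x-y)\varphi_4(x-y')=\varphi_2(x-\frac{y+y'}2)\varphi_8(y-y')$ shows that $\Lambda^2=\varphi_2*J$ for a function $0\le J\le1$. Define $W(a)=f_0\int_a^\infty\varphi_1*J$. Since $\int J=\int\Lambda^2\le X$,

$$0\le W\le1-5\alpha,\qquad\bar W(x)=f_0\int_x^\infty\Lambda^2.\tag{13}$$

*The ramp.* Fix a nondecreasing $\Gamma_0:\mathbb R\to[0,1]$ with bounded derivatives of every order, such that $\Gamma_0'=1/10$ on $[-1,5]$ and $\Gamma_0'(x)\ge e^{-x}/10$ for $x\ge0$. Define $\Gamma(a)=\alpha\Gamma_0(a/X)$. On $[-X,5X]$ its derivative equals $v:=\alpha/(10X)$.

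Every derivative of $\psi$, $W$ and $\Gamma$ is bounded independently of $N$. The MDP has $\nu_0=\nu[0]$ and

$$\begin{aligned}p(\cdot|s,a)&=\nu[\chi(s)^2\psi(a)],\\ r(s,a)&=2\alpha+A\operatorname{Im}(\phi(s)^*\psi(a))+\chi(s)^2W(a)+\Gamma(a).\end{aligned}\tag{14}$$

Since $A\le\alpha$, we have $0\le r\le1$. Derivatives of $\phi$ of order at most $m$ are $O(N^m)$, so the derivative bounds in Theorem 3 hold.

### B. The mean update

We say that $h$ is *near the ray* if $h=\theta g+\tilde h$ with $0\le\theta\le4X$ and $\|\tilde h\|\le N^{-q/2}$. Near the ray, the push cancels the slope, and so does its linearization in $\tilde h$. What remains is motion at the constant speed $u:=vZ/(1-\gamma)$.

**Lemma 4.** *Let $h$ be near the ray and $|z|\le2$. Let $\nu$ be the state density after one step of policy $h$ from $\nu[z]$. Then, in the norm of $\mathcal H$,*

$$\nabla U_\nu(h)=ug+O(N^{-q}),\tag{15}$$

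$$(1-\gamma)\nabla U(h)=K\left(v-f_0\chi^2\Lambda(h)^2\right)+O(N^{-q}).\tag{16}$$

*Proof.* Write $f\simeq f'$ when $\|K(f-f')\|=O(N^{-q})$. On the support of $\chi$ we have $\theta(1-g)=O(N^{-q})$. So if $F,F',F''$ are $O(1)$, then

$$F(h)=F(\theta)+F'(\theta)\tilde h+O(N^{-q})\quad\text{on }\operatorname{supp}\chi.\tag{17}$$

Call a function *oscillatory* if it has the form $\chi^le^{ij\omega s^{(1)}}F(h)$ with such an $F$ and with $l,j$ as in Lemma 3. By (2), (17) and Lemma 3, its integral is $O(N^{-q})$, and its real and imaginary parts are $\simeq0$.

We first compute the state densities. Put $z_h=\int\chi^2\Psi(h)$. One step maps $\nu[z]$ to $\nu[z']$, where

$$z'=\int\nu[z]\,\chi^2\Psi(h)=z_h+O(N^{-q}),\tag{18}$$

because the other terms are oscillatory. The estimate is uniform in $z$, so it holds at every later step as well. Therefore

$$\rho_{\nu[z]}=\nu[z''],\qquad z''=(1-\gamma)z+\gamma z_h+O(N^{-q}).\tag{19}$$

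Next we compute $D$. Put $y=\int\phi V_h$, so that $|y|\le1/(1-\gamma)$. Bellman's equation, averaged over the action noise, reads

$$\begin{aligned}\bar Q_h(s,x)={}&2\alpha+A\operatorname{Im}(\phi^*\Psi(x))+\chi^2\bar W(x)+\bar\Gamma(x)\\&+\gamma\int V_h+\gamma\delta\chi^2\operatorname{Re}(y\Psi(x)^*).\end{aligned}$$

We have $V_h(s)=\bar Q_h(s,h(s))$ and $D(s)=\partial_x\bar Q_h(s,h(s))$. Thus, for every policy, whether near the ray or not,

$$D=A\operatorname{Im}(\phi^*\Psi'(h))-f_0\chi^2\Lambda(h)^2+\bar\Gamma'(h)+\gamma\delta\chi^2\operatorname{Re}(y\Psi'(h)^*).\tag{20}$$

In $\phi V_h$, the only term that is not oscillatory comes from the first part of

$$\phi\operatorname{Im}(\phi^*\Psi)=\frac{\chi^2\Psi-\phi^2\Psi^*}{2i}.$$

Hence $y=Az_h/(2i)+O(N^{-q})$. The last term of (20) is then $-\frac12\gamma A\delta\chi^2\operatorname{Im}(z_h^*\Psi'(h))+O(N^{-q})$. Also $\bar\Gamma'(h)=v+O(N^{-q})$ on all of $\mathcal S$, since $-1\le h\le4X+1$.

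Now multiply (20) by $\nu[z'']$. The product of $\delta\operatorname{Re}(\phi z''^*)$ with the first term of (20) equals $\frac12A\delta\chi^2\operatorname{Im}(z''^*\Psi'(h))$ plus oscillatory terms. Its products with the other terms of (20) are sums of oscillatory terms, as is the first term of (20) itself. Using (19) and (12), we obtain

$$\rho_{\nu[z]}D\simeq v+\frac{f_0}\mu\chi^2\operatorname{Im}\left[(z-\mu\Psi(h))^*\,\Psi'(h)\right].\tag{21}$$

Taking $z=0$ proves (16).

For (15), apply (21) with $z'$ in place of $z$. By (17) and (18), on the support of $\chi$,

$$z'-\mu\Psi(h(s))=\Psi'(\theta)\left(\int\chi^2\tilde h-\mu\tilde h(s)\right)+O(N^{-q}).$$

The factor in parentheses is real and $O(N^{-q/2})$, and $\Psi'(h)=\Psi'(\theta)+O(N^{-q/2})$. So the bracket in (21) is real up to $O(N^{-q})$. It follows that $\rho_\nu D\simeq v$, which is (15). ∎

Beyond the slope, the positivity of the kernel prevents a return.

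**Lemma 5.** *If $h\in\mathcal H$ satisfies $h\ge2X$ on the support of $\chi$, then $(1-\gamma)V_h\le5\alpha$ on $\mathcal S$. Moreover, $\nabla U_\nu(h)$ is a nonnegative function on $\mathcal S$ for every $\nu$.*

*Proof.* For $x\ge2X$, both $\Lambda(x)$ and $|\Lambda'(x)|$ are at most $e^{-x^2/32}$. By (13), $\bar W(x)\le\alpha$. Since $|\Psi|\le1$, the expected reward at each state is at most $5\alpha$, which proves the first claim.

Off the support of $\chi$, (20) gives $D=\bar\Gamma'(h)\ge0$. On the support, put $x=h(s)$. The action noise lies in $[-1,0]$ with probability greater than $1/3$, so (20) gives

$$D(s)\ge\frac\alpha{30X}e^{-x/X}-O\left(e^{-x^2/32}\right).$$

For large $X$ this is positive at every $x\ge2X$. The second claim follows from (3), because $\kappa$ and $\rho_\nu$ are nonnegative. ∎

### C. The stochastic iterates

For the online algorithm, define $G_k=\mathbb E[\nabla U_{\nu_{k+1}}(h_k)|\mathcal F_k]$. Given $\mathcal F_k$, the last state of iteration $k$ has a density of the form $\nu[z]$, and the last action is drawn from $h_k$. Since $\nabla U_\nu$ is linear in $\nu$, we have $G_k=\nabla U_\nu(h_k)$ for a density $\nu$ of the kind considered in Lemma 4.

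**Lemma 6.** *Suppose $\mathcal E_{\bar k}\le N^{-2q}$. With probability at least $1-1/N$, for all $k\le\bar k$,*

$$h_k=\sum_{j=1}^{k-1}\eta_jG_{j-1}+M_k,\qquad\|M_k\|\le N^{-2q/3}.\tag{22}$$

*On this event, $\|h_k-ut_kg\|\le N^{-q/2}$ whenever $k\le\bar k$, $t_k\le2N^{q/3}$ and $ut_k\le4X$.*

*Proof.* For $j\ge1$, decompose

$$\begin{aligned}\hat\nabla_j-G_{j-1}={}&\left[\hat\nabla_j-\nabla U_{\nu_j}(h_j)\right]+\left[\nabla U_{\nu_j}(h_{j-1})-G_{j-1}\right]\\&+\left[\nabla U_{\nu_j}(h_j)-\nabla U_{\nu_j}(h_{j-1})\right].\end{aligned}$$

The first two brackets are martingale differences with bounded second moments, centered given $\mathcal F_j$ and $\mathcal F_{j-1}$ respectively. By Doob's inequality, their partial sums with weights $\eta_j$ have expected maximal norm $O(\sqrt{\mathcal E_{\bar k}})$.

The third bracket has expected norm at most $L_1(B_2\eta_{j-1}+\epsilon_{j-1})$, so its total contribution is $O(\mathcal E_{\bar k})$. The remaining parts of $M_k$ are $\eta_0\hat\nabla_0$ and $\sum_{j<k}b_j$. Altogether $\mathbb E\sup_{k\le\bar k}\|M_k\|=O(N^{-q})$, and Markov's inequality gives (22).

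The last claim follows by induction from $h_0=0$. If it holds before index $k$, the earlier iterates are near the ray. Then (15) and (22) give

$$\|h_k-ut_kg\|\le O(t_kN^{-q})+\eta_0\|ug\|+\|M_k\|=O(N^{-2q/3}),$$

where we used $\eta_0\le N^{-q}$ and $\|ug\|=O(1)$. This is at most $N^{-q/2}$ for large $N$. ∎

*Proof of Theorem 3.* We have $\int_0^X(1-\Lambda^2)\le2\int_0^X(1-\Lambda)\le4$, so (13) gives $\bar W(0)\ge1-6\alpha$. Under $h_0=0$, the expected reward at $s$ is therefore at least $(1-6\alpha)\chi(s)^2$. Since $\rho_{\nu_0}\le2$ and $\mu\ge1-\alpha$,

$$(1-\gamma)U(0)\ge(1-6\alpha)(1-2\alpha)\ge1-8\alpha.$$

For the restarted algorithm, Theorem 2 gives $U(h_k)\ge U(0)-R_k$ with $\mathbb E\sup_{k\le\bar k}|R_k|=O(N^{-q})$. Markov's inequality proves the first claim.

For the online algorithm, set

$$t_\star=\frac{3X}u=\frac{30(1-\gamma)X^2}{\alpha Z}.$$

Since $X=O(1/(A\delta))$, this has the stated bounds, and our choice of $q$ gives $t_\star\le N^{q/3}$.

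Work on the event of Lemma 6. Let $k_\star$ be the first index with $t_k\ge t_\star$. If there is no such index up to $\bar k$, there is nothing to prove. Otherwise, since $u\le1$ and $\eta_j\le1$, Lemma 6 applies at $k_\star-1$ and $k_\star$. Both iterates are therefore at least $3X-2$ on the support of $\chi$.

Let $k>k_\star$, and suppose that $h_j\ge2X$ on that support for $k_\star-1\le j<k$. By Lemma 5, the corresponding functions $G_j$ are nonnegative. Then (22) gives, on the support of $\chi$,

$$h_k=h_{k_\star}+\sum_{j=k_\star}^{k-1}\eta_jG_{j-1}+M_k-M_{k_\star}\ge3X-4\ge2X.$$

By induction, Lemma 5 applies for all $k_\star\le k\le\bar k$. This proves the second claim. ∎

*Proof of Theorem 4.* Use (14) with $m=0$, $\alpha=1/36$, $q=3\max(n+5,q_0)$ and $N$ from (7), but remove the ramp $\Gamma$. Lemmas 4 and 6 hold with the same proofs and with $v=u=0$. For small $\sigma$ we have $\sigma^{-1}\le N\le\sigma^{-2}$, so taking $C=4q$ ensures $\mathcal E_{\bar k}\le N^{-2q}$.

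With probability at least $1-\sigma$, Lemma 6 gives $\|h_k\|\le N^{-q/2}$ for all $k\le\bar k$ with $t_k\le\sigma^{-q_0}$. By (16) at $h=0$, (8) and Lemma 1,

$$\|\nabla U(h_k)\|\ge\frac{f_0\Lambda(0)^2\sqrt Z}{2(1-\gamma)}-O(N^{-q/2}).$$

Since $\Lambda(0)\ge1/3$, $f_0\asymp1/N$ and $Z\ge N^{-n}$, the right side has order $\sqrt Z/N$. The claim follows from (7). ∎

## VII. Conclusion

For Gaussian kernels and Lipschitz transition densities, the ascent property of [1] extends to all policies down to a squared gradient of order $\sigma^{n+2}/\log(1/\sigma)$, and no further. The same quantity is the largest rate at which the online algorithm can lose value, up to constants. Narrowing the kernel therefore delays the worst-case loss without reducing its size.

Our bounds match in $\sigma$, and we have not matched their dependence on $\gamma$ or $n$. The dynamic examples use polynomially small steps and a range of actions that grows with $N$, and each one defeats an interval of bandwidths. It remains open whether one MDP can defeat all small bandwidths, and whether the gradient can stay at the threshold forever.

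## Appendix

### A. Proof of Lemma 1

For a unit vector $c$, we have $\mathbb E|c^\top\Sigma^{-1}(a-h(s))|\le\|\Sigma^{-1}\|^{1/2}$. Together with $|Q_h|\le B_r/(1-\gamma)$, this bounds $D$. Then (2) and (3) bound the gradient.

Fix a direction $f\in\mathcal H$. Differentiating the likelihood of the trajectory twice along $f$ shows that the second derivative of $\mathbb E\,r(s_t,a_t)$ is $\mathbb E[r(s_t,a_t)(Y_t^2-I_t)]$, where

$$Y_t=\sum_{j\le t}f(s_j)^\top\Sigma^{-1}(a_j-h(s_j)),\qquad I_t=\sum_{j\le t}f(s_j)^\top\Sigma^{-1}f(s_j).$$

The process $Y_t$ is a martingale, so $\mathbb EY_t^2=\mathbb EI_t\le(t+1)\|\Sigma^{-1}\|\|f\|^2$. Summing with weights $\gamma^t$ bounds the Hessian of $U_\nu$ by $L_1$.

Finally, given $\mathcal F_k$, the state $s_T$ has density $\rho_{\nu_k}$. Since $\mathbb P(T'\ge j)=\gamma^j$, the sum of rewards in (4) has conditional mean $Q_{h_k}(s_T,a_T)$. This proves unbiasedness. That sum is at most $B_r(T'+1)$ in absolute value, $T'$ is independent of the action noise, and $\mathbb E(T'+1)^2\le2/(1-\gamma)^2$. The second moment bound follows. ∎

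### B. Proof of Lemma 2

All norms in this proof are $L^2$ norms or the corresponding operator norms. Let $\mathcal Cf=P(wf)-wPf$. We first show that

$$\|\mathcal C\|\le\lambda,\qquad\|\nabla\mathcal C\|\le2\lambda.\tag{23}$$

By mollification and density, we may assume that $w$ has bounded derivatives of all orders and that $f$ is a Schwartz function. Put $P_\tau=e^{\tau\Delta}$ and $t=1/4$. Differentiating $P_{t-\tau}(wP_\tau f)$ in $\tau$ gives

$$\mathcal Cf=\int_0^tP_{t-\tau}\operatorname{div}\big((P_\tau f)\nabla w\big)\,d\tau+\int_0^tP_{t-\tau}\big(\nabla w\cdot\nabla P_\tau f\big)\,d\tau.\tag{24}$$

Plancherel's theorem gives

$$\|\nabla P_\tau\|=\|P_\tau\operatorname{div}\|=\frac1{\sqrt{2e\tau}},\qquad\|\nabla P_\tau\operatorname{div}\|=\frac1{e\tau},\qquad\|P_\tau-P_t\|\le\frac{t-\tau}t.$$

The last bound uses $x^c-x\le1-c$ for $x,c\in[0,1]$. Each integral in (24) has norm at most $\lambda\|f\|/\sqrt{2e}$, which proves the first part of (23).

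The gradient of the second integral has norm at most

$$\frac{\lambda\|f\|}{2e}\int_0^t\frac{d\tau}{\sqrt{\tau(t-\tau)}}=\frac\pi{2e}\lambda\|f\|.$$

In the first integral, write $P_\tau f=P_tf+(P_\tau-P_t)f$. The operator $\int_0^t\nabla P_{t-\tau}\operatorname{div}\,d\tau$ has Fourier multiplier $-\xi\xi^\top(1-e^{-t|\xi|^2})/|\xi|^2$, so the first piece contributes at most $\lambda\|f\|$ to the gradient. The second piece contributes at most

$$\lambda\|f\|\int_0^t\frac1{e(t-\tau)}\,\frac{t-\tau}t\,d\tau=\frac{\lambda\|f\|}e.$$

Since $1+1/e+\pi/(2e)<2$, (23) follows.

Now split $f=f_{\rm lo}+f_{\rm hi}$ in frequency at $|\xi|=R$. Since $\|f_{\rm lo}\|\le e^{R^2/4}\|Pf\|$, we have $\|\mathcal Cf_{\rm lo}\|\le\lambda e^{R^2/4}\|Pf\|$. The operator $\mathcal C$ is skew-adjoint, so for every $f'\in L^2$,

$$|\langle\mathcal Cf_{\rm hi},f'\rangle|=|\langle f_{\rm hi},\mathcal Cf'\rangle|\le\frac{\|f\|\,\|\nabla\mathcal Cf'\|}R\le\frac{2\lambda}R\|f\|\,\|f'\|.$$

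Adding the two bounds completes the proof. ∎
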